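# EXACTNESS OF THE LINEAR PROGRAM FOR TOTAL COST MARKOV DECISION PROCESSES: ARBITRARY BOREL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when the convex analytic approach is valid for a discrete-time Markov decision process with expected total cost criteria. The model is Borel, with no continuity, compactness, domination or absorption hypothesis, and the linear program ranges over all $[0,\infty]$-valued measures. We prove that, on any Borel set where it is σ-finite, an admissible solution is the sum of an occupation measure and an invariant measure. For nonnegative costs and countably many constraints, the linear program and the control problem therefore have the same value, and one is solvable if and only if the other is. For signed costs we consider only measures that integrate the costs, and assume that the policies of this kind form a nonempty class on which each criterion is bounded below. Then every solution is matched or improved by a policy exactly when no invariant measure has a negative cost. Equality of the values can fail if a single action set is coanalytic.

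*Keywords:* Markov decision process; total cost; constrained control; linear program; occupation measure; phantom solution; analytic set

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60J05, 28A05

## 1. Introduction

The aim of this paper is to decide whether the linear program attached to a constrained Markov decision process (MDP) with total undiscounted costs really solves that problem, when nothing beyond Borel measurability is known about the model. In the convex analytic approach, a policy is replaced by its occupation measure, and the dynamics by a linear equation for that measure; see [1], [3], and [12]. With total costs, occupation measures need not be σ-finite, so the primal linear program (PLP) is posed over $[0,\infty]$-valued measures. The equation may then read $\infty=\infty$ on part of the space, and it can have *phantom* solutions, which no policy generates. The method is justified only if these solutions cannot do better than the policies.

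This has been verified for several classes of models. Dufour and Piunovskiy [9] treated optimal stopping with nonnegative measurable costs. Dufour, Horiguchi and Piunovskiy [8] treated MDPs with compact action space, weakly continuous kernel and nonnegative lower semicontinuous costs. Signed costs were studied in [10], under continuity and compactness conditions and for a kernel dominated by a fixed measure. Dufour and Genadot [7] weakened the domination requirement by using a different convex program and a Slater condition. Other work concerns finite measures. For absorbing models, Dufour and Prieto-Rumeau [11, Theorem 3.6] proved that each finite solution is an occupation measure plus an invariant measure. Extreme finite occupation measures are described in [16].

Our main result, Theorem 3.1, gives such a decomposition in every Borel model and for every solution, on any set where that solution is σ-finite. It follows that the PLP is always exact for nonnegative costs, even with countably many constraints and no Slater condition (Theorem 5.1). For signed integrable costs, the cost vectors of the PLP are precisely the sums of a cost vector of a policy and a cost vector of an invariant measure. When the criteria are bounded below over a nonempty class of policies, this gives a necessary and sufficient condition for exactness (Theorem 5.2). The papers [7]–[10] also obtain stationary optimal policies. In our generality optimal policies need not exist and stationary policies need not suffice, so we construct Markov policies.

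For a countable sum of finite measures, a policy can be extracted by a short argument in the spirit of the filling scheme of Chacon and Ornstein [4]. The difficulty is that a solution of finite cost need not be of this kind where the costs vanish. It may even dominate no nonzero finite measure. We show that, on the troublesome part of the space, only the null sets of the solution matter. We then build a policy from these null sets, using a reflection theorem of descriptive set theory and a lemma on absolutely continuous mixtures. That lemma is a variant of a theorem of Mokobodzki on analytic families of measures (see [14, Chapter IX]), and our proof of it uses the duality argument known from coherent risk measures [5]. Descriptive set theory was earlier applied to nonnegative total costs, through dynamic programming, in [15].

Section 2 describes the model and the PLP. The decomposition theorem is stated in Section 3. The examples of Section 4 show its limits, and Section 5 applies it to constrained problems. The longer proofs are collected in Appendix A.

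We use the following notation. A *measure* is countably additive with values in $[0,\infty]$, and $0\cdot\infty=0$. Sets, functions and kernels are Borel unless stated otherwise. We write $\gamma(f)$ for the integral of $f$, $\gamma^\Gamma$ for the restriction $\gamma(\cdot\cap\Gamma)$, and $\gamma_1\ll\gamma_2$ if every $\gamma_2$-null set is $\gamma_1$-null. A relation between measures holds *on* $\Gamma$ if it holds between their restrictions to $\Gamma$. A measure is *purely infinite* if its only values are $0$ and $\infty$; an example is $\infty\cdot\gamma$.

A measure is *s-finite* if it is a countable sum of finite measures. Every σ-finite measure is s-finite. Unlike σ-finiteness, s-finiteness passes to marginals and to images under kernels. An s-finite measure $\gamma$ is equivalent to a finite measure, and it has a $[0,\infty]$-valued density with respect to any finite $\lambda$ such that $\gamma\ll\lambda$. Hence the space splits into a set on which $\gamma$ is σ-finite and a set on which it is purely infinite.

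## 2. Problem formulation

### 2.1. The control model

The state space $X$ and the action space $A$ are Borel spaces. The set $K\subset X\times A$ of feasible pairs is Borel and contains the graph of a Borel map from $X$ to $A$. The initial distribution is $\nu$, and $Q$ is a substochastic kernel on $X$ given $K$. With probability $1-Q(X\mid x,a)$ the process terminates, after which it incurs no cost. No other assumption is made on the model.

For $C\subset X$ and a measure $\gamma$ on $K$, put
$$K(C)=K\cap(C\times A),\qquad \hat\gamma(C)=\gamma(K(C)),\qquad \gamma Q(C)=\int_K Q(C\mid x,a)\,\gamma(\mathrm dx,\mathrm da).$$
The kernel $Q(\cdot\cap C\mid x,a)$ is denoted by $Q_C$.

Policies may be randomized and history dependent. For a policy $\pi$, let $m_t^\pi(\Gamma)$ be the probability that the process is still running at time $t$ and that $(x_t,a_t)\in\Gamma$. The *occupation measure* of $\pi$ is $\mu^\pi=\sum_{t\ge0}m_t^\pi$.

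**Definition 2.1.** Let $\eta$ be a subprobability measure on $X$, and let $P$ be a substochastic kernel on $X$ given $K$. An *$(\eta,P)$-flow* is a sequence $(m_t)_{t\ge0}$ of subprobability measures on $K$ with $\hat m_0=\eta$ and $\hat m_{t+1}=m_tP$ for all $t$.

The following observation goes back to [6].

**Lemma 2.1.** *For every policy $\pi$, the sequence $(m_t^\pi)$ is a $(\nu,Q)$-flow. Every $(\nu,Q)$-flow is obtained in this way from a randomized Markov policy.*

*Proof.* The first assertion follows by conditioning. For the second, disintegrate $m_t(\mathrm dx,\mathrm da)=\hat m_t(\mathrm dx)\pi_t(\mathrm da\mid x)$, and modify $\pi_t$ on a null set so that it always selects feasible actions. Induction gives $m_t^\pi=m_t$. ∎

### 2.2. The linear program

By Lemma 2.1, every occupation measure satisfies
$$\hat\mu=\nu+\mu Q. \tag{2.1}$$

**Definition 2.2.** A measure $\mu$ on $K$ is an *admissible solution* if it satisfies (2.1), and a *supersolution* if $\hat\mu\ge\nu+\mu Q$. A measure $\rho$ on $K$ is *invariant* if $\hat\rho=\rho Q$. No finiteness is required in these definitions.

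Let $I$ be a finite or countable index set containing $0$. Let $(c_n)_{n\in I}$ be cost functions on $K$, and let $(j_n)_{n\ne0}$ be real numbers. The control problem is
$$\text{minimize }\mu^\pi(c_0)\quad\text{subject to }\mu^\pi(c_n)\le j_n\text{ for }n\ne0. \tag{P}$$
The PLP is the same problem with $\mu^\pi$ replaced by an arbitrary admissible solution. An infeasible problem has value $+\infty$. We distinguish two cases.

*The nonnegative case.* Each $c_n$ takes values in $[0,\infty]$.

*The signed case.* Each $c_n$ is real valued. A measure $\mu$ is called *integrable* if $\mu(|c_n|)<\infty$ for all $n$. Both (P) and the PLP are restricted to integrable measures.

**Remark 2.1.** Stopping a chain with kernel $S$ corresponds to $A=\{0,1\}$, $Q(\cdot\mid x,0)=S(\cdot\mid x)$ and $Q(\cdot\mid x,1)=0$. Equation (2.1) then becomes the equation $\mu_o+\mu_\tau=\nu+\mu_oS$ of [9].

## 3. Decomposition of admissible solutions

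We first treat s-finite measures. Two propositions then reduce the general case to this one. Throughout, $\eta$ and $P$ are as in Definition 2.1.

**Lemma 3.1.** *If $\theta$ is an s-finite measure on $K$ with $\hat\theta\ge\eta+\theta P$, then there is an $(\eta,P)$-flow with $\sum_t m_t\le\theta$.*

*Proof.* See Appendix A.

**Definition 3.1.** Given a measure $\mu$ on $K$, a set $C\subset X$ is *tame* if $\hat\mu$ is σ-finite on $C$.

There need not be a largest tame set, even modulo null sets. The next result provides a substitute.

**Proposition 3.1.** *Let $\mu$ be a supersolution which is s-finite on $H\subset K$. There are a tame set $B$ and a set $G\subset K$ such that, with $\kappa=\mu^G$, the following hold.*

(a) *The measure $\kappa$ is s-finite, and $G\supset H\cup K(B)\cup\{Q(B\mid\cdot)>0\}$.*

(b) *For every tame $C\subset X\setminus B$, we have $\nu(C)=\hat\kappa(C)=\kappa Q(C)=0$.*

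*Proof.* See Appendix A.

Outside $B$ we use the following statement, which involves only null sets. It is the central step of the argument.

**Proposition 3.2.** *Let $\gamma$ be any measure on $K$ such that*
$$\eta+\gamma P\ll\hat\gamma. \tag{3.1}$$
*If $\gamma$ is s-finite on $G\subset K$, then there is an $(\eta,P)$-flow with $m_t^G\ll\gamma^G$ for all $t$.*

*Proof.* See Appendix A.

**Theorem 3.1.** *Let $\mu$ be a supersolution, and let $H\subset K$ be a set on which $\mu$ is σ-finite or, more generally, s-finite.*

(a) *There is a randomized Markov policy $\pi$ with $\mu^\pi\le\mu$ on $H$.*

(b) *If $\mu$ is an admissible solution, then $\pi$ can be chosen together with an invariant measure $\rho\le\mu$ so that*
$$\mu=\mu^\pi+\rho\quad\text{on }H.$$

(c) *If $A$ is finite and $\mu$ is σ-finite on $H$, then the policy in* (a) *and* (b) *can be taken stationary.*

*Proof.* See Appendix A.

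The theorem also shows where a solution of finite cost must be σ-finite. The following result extends [9, Proposition 3.1] to all Borel models.

**Corollary 3.1.** *Let $c\colon K\to[0,\infty]$, and let $v(x)$ be the infimum over all policies of the expected total cost $c$ from the initial state $x$. If $\mu$ is a supersolution with $\mu(c)<\infty$, then $\hat\mu$ is σ-finite on every Borel subset of $\{v>0\}$.*

*Proof.* See Appendix A.

## 4. Examples

The first example is of a familiar type. It shows that stationary policies do not suffice in Theorem 3.1(a).

**Example 4.1.** There is one state, the process never terminates, $A=\{1,2,\dots\}$, and $c_0(a)=2^{-a}$. Counting measure is an admissible solution of cost $1$, whereas every stationary policy has infinite cost. The unconstrained problem has value $0$, and no policy attains it.

The next example shows that some restriction on $H$ is needed.

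**Example 4.2.** Keep the same dynamics and take $A=[0,1]$. Put $\mu(\Gamma)=0$ if $\Gamma$ is meagre, and $\mu(\Gamma)=\infty$ otherwise. This is an admissible solution. Every finite measure on $[0,1]$ is carried by a meagre set. Thus $\mu$ dominates no nonzero finite measure, and hence no occupation measure.

The last example shows that the Borel hypothesis is essential, even for a deterministic problem without constraints.

**Example 4.3.** Let $\mathrm{Tr}$ be the Polish space of trees on $\mathbb N$, including the empty tree. Let $\mathrm{WF}$ be the coanalytic set of well-founded trees [13]. For a tree $T$, put $T_n=\{s:(n,s)\in T\}$. Define the rank on $\mathrm{WF}$ by $|\varnothing|=0$ and $|T|=\sup_n(|T_n|+1)$ for $T\ne\varnothing$. These ranks are unbounded in $\omega_1$.

Take $X=\mathrm{Tr}\cup\{0,-1,-2,\dots\}$ and $\nu=\delta_0$. The transitions are as follows.

- At $-k$, $k\ge1$, the only action leads to $-k+1$.
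- At $0$, the controller chooses a tree in $\mathrm{WF}$ and moves to it.
- At a nonempty tree $T$, the controller chooses $n\in\mathbb N$ and moves to $T_n$.
- At $\varnothing$, the only action terminates the process and costs $1$.

All other costs are zero. The action set at $0$ is the only non-Borel ingredient. Ranks decrease strictly along a trajectory, so every policy has cost $1$.

Let $K'$ be the set of feasible pairs whose state is $0$ or a nonempty well-founded tree. Put $\mu(\Gamma)=\infty$ if $\Gamma$ contains a pair with negative state, or if the successors of the pairs in $\Gamma\cap K'$ have ranks unbounded in $\omega_1$. Put $\mu(\Gamma)=0$ otherwise. This is a measure, because a countable union of bounded subsets of $\omega_1$ is bounded.

Both sides of (2.1) are infinite at each integer state. On a set $C\subset\mathrm{Tr}$, both sides are infinite if the ranks in $C\cap\mathrm{WF}$ are unbounded, and both vanish otherwise. So $\mu$ is admissible. Its cost is zero, and therefore the PLP has value $0$ while the control problem has value $1$.

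**Remark 4.1.** If a Borel subset of $\mathrm{WF}$ had unbounded ranks, we could use it as the action set at $0$. The same formula would give a supersolution of cost zero, contradicting Theorem 3.1(a). Thus the theorem contains the classical boundedness theorem for Borel sets of well-founded trees, which explains the tools in its proof.

## 5. Constrained control problems

**Theorem 5.1.** *In the nonnegative case, the following assertions hold.*

(a) *For every supersolution $\mu$ there is a randomized Markov policy $\pi$ with $\mu^\pi(c_n)\le\mu(c_n)$ for all $n\in I$.*

(b) *Problem* (P) *and the PLP have the same value. One of them is feasible, or has an optimal solution, if and only if the same is true of the other.*

(c) *An optimal solution of the PLP with finite value coincides on $\{c_0>0\}$ with the occupation measure of an optimal policy.*

*Proof.* Let $H$ be the union of the sets $\{c_n>0\}$ over those $n$ for which $\mu(c_n)<\infty$. Since $\mu\{c_n>1/k\}\le k\mu(c_n)$, the measure $\mu$ is σ-finite on $H$. Theorem 3.1(a) gives (a). Occupation measures are admissible, so (b) follows.

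If $\mu$ is optimal with finite value, the policy just constructed is optimal and $\mu^\pi(c_0)=\mu(c_0)<\infty$. Together with $\mu^\pi\le\mu$ on $\{c_0>0\}$, this proves (c). ∎

We turn to the signed case. Let $\mathcal V$, $\mathcal L$ and $\mathcal R$ be the sets of vectors $(\mu(c_n))_{n\in I}$ obtained, respectively, from integrable occupation measures, integrable admissible solutions and integrable invariant measures. The set $\mathcal R$ is a convex cone containing $0$.

**Condition 5.1.** *The set $\mathcal V$ is nonempty, and each coordinate is bounded below on $\mathcal V$.*

**Theorem 5.2.** *In the signed case, the following assertions hold.*

(a) *$\mathcal L=\mathcal V+\mathcal R$.*

(b) *If there are no constraints, the value of the PLP is either the value of* (P) *or $-\infty$.*

(c) *Under Condition 5.1, the following are equivalent:*

- (i) *for every $\ell\in\mathcal L$ there is $u\in\mathcal V$ with $u_n\le\ell_n$ for all $n$;*
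- (ii) *$\rho(c_n)\ge0$ for every integrable invariant measure $\rho$ and every $n$;*
- (iii) *each coordinate is bounded below on $\mathcal L$.*

*When they hold, the conclusions of Theorem 5.1(b) are valid for every choice of the bounds $(j_n)$.*

*Proof.* An integrable admissible solution is σ-finite on $H=\bigcup_n\{c_n\ne0\}$. The measures $\mu^\pi$ and $\rho$ of Theorem 3.1(b) are dominated by it on $H$, so they are integrable. This gives $\mathcal L\subset\mathcal V+\mathcal R$. Conversely, the sum of an occupation measure and an invariant measure satisfies (2.1). This proves (a).

In (b), if $\mathcal V$ is empty then so is $\mathcal L$. Otherwise $\inf\mathcal L=\inf\mathcal V+\inf\mathcal R$, and $\inf\mathcal R$ is $0$ or $-\infty$.

In (c), part (a) shows that (ii) implies (i), and Condition 5.1 shows that (i) implies (iii). If $r\in\mathcal R$ has a negative coordinate and $u\in\mathcal V$, then the vectors $u+kr\in\mathcal L$, $k\ge1$, violate (iii). So (iii) implies (ii). The last assertion follows from (i) and $\mathcal V\subset\mathcal L$. ∎

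**Remark 5.1.** (a) The device of scaling the excess of a solution over an occupation measure appears in [7, Theorem 4.3]. If an integrable solution $\mu$ is s-finite, we may take $H=K$, and then $\mu^\pi+k\rho\ll\mu$. To match or improve such a $\mu$ by a policy, it is therefore enough that the criteria be bounded below on the integrable solutions that are absolutely continuous with respect to $\mu$.

(b) Theorem 5.2(b) does not extend to constrained problems. Suppose that the initial state terminates at no cost, and that a second, unreachable state has a loop with $(c_0,c_1)=(-1,1)$. For $j_1=1$, problem (P) has value $0$ and the PLP has value $-1$.

## Appendix A

### A.1. Proof of Lemma 3.1

Write $\theta=\sum_{i\ge1}\theta_i$ with each $\theta_i$ finite. Let $e$ and $e_i$ be finite densities of $\eta$ and $\hat\theta_i$ with respect to a common finite measure. Since $\eta\le\hat\theta$, we have $e\le\sum_ie_i$ almost everywhere. Put $s_0=0$ and $s_i=e_1+\dots+e_i$, and choose $w_i\colon X\to[0,1]$ such that
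$$w_ie_i=e\wedge s_i-e\wedge s_{i-1}.$$
Set $m_0=\sum_iw_i\theta_i$ and $\theta'=\sum_i(1-w_i)\theta_i$. Then $\hat m_0=\eta$ and $\theta=m_0+\theta'$. The hypothesis becomes
$$\eta+\hat\theta'\ge\eta+m_0P+\theta'P.$$
The finite measure $\eta$ can be cancelled, so $(\theta',m_0P)$ satisfies the same hypothesis as $(\theta,\eta)$. Repeating the construction gives a flow with $m_0+\dots+m_t\le\theta$ for every $t$. ∎

### A.2. Proof of Proposition 3.1

Tame sets are closed under subsets and countable unions. We need two further observations.

First, for every s-finite measure $\alpha$ on $X$ there is a tame set $B(\alpha)$ such that $\alpha(C\setminus B(\alpha))=0$ for all tame $C$. Indeed, a finite measure equivalent to $\alpha$ attains its maximum over the tame sets, and any maximizer will do.

Second, if $C$ is tame, then $\mu$ is σ-finite on $K(C)\cup\{Q(C\mid\cdot)>0\}$. This is clear for $K(C)$. For the other set, as in [9, Lemma A.2], write $C=\bigcup_iC_i$ with $\hat\mu(C_i)<\infty$ and note that
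$$\mu\{Q(C_i\mid\cdot)>1/k\}\le k\,\mu Q(C_i)\le k\,\hat\mu(C_i)<\infty.$$

Starting from $G_0=H$, define
$$\kappa_n=\mu^{G_n},\qquad B_n=B(\nu+\hat\kappa_n+\kappa_nQ),\qquad G_{n+1}=G_n\cup K(B_n)\cup\{Q(B_n\mid\cdot)>0\}.$$
By induction, every $\kappa_n$ is s-finite. The sets $B=\bigcup_nB_n$ and $G=\bigcup_nG_n$ satisfy (a). A tame set disjoint from $B$ is null for each $\nu+\hat\kappa_n+\kappa_nQ$. Monotone convergence gives (b). ∎

### A.3. Proof of Proposition 3.2

We first find a flow that avoids one given null set, and then mix flows so as to avoid all null subsets of $G$ at once. The following standard facts are used. Recall that analytic and coanalytic sets are universally measurable.

**(F1)** Given countably many Borel maps from a Borel space into Polish spaces, there is a Polish topology on the domain, with the same Borel sets, that makes them continuous [13, Section 13].

**(F2)** The projection on $X$ of a Borel set $\Gamma\subset X\times A$ is analytic. On this projection there is a universally measurable map whose graph lies in $\Gamma$ [2, Proposition 7.49].

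**(F3)** Let $Y$ and $Z$ be Borel spaces, let $M$ be a substochastic kernel on $X$ given $Z$, and let $D\subset Y\times X$ be coanalytic. Then $\{(y,z):M(D_y\mid z)<r\}$ is analytic for every real $r$ [2, Proposition 7.48].

**(F4)** (First reflection theorem [13, Theorem 35.10].) Let $\Psi$ be a property of subsets of $X$. Suppose that $\{y:D_y\text{ has }\Psi\}$ is coanalytic whenever $Y$ is Polish and $D\subset Y\times X$ is coanalytic. Then every coanalytic set with property $\Psi$ has a Borel subset with property $\Psi$.

**Lemma A.1.** *Let $M$ be a substochastic kernel on $X$ given a Borel space $Z$. If $D\subset X$ is coanalytic and $M(D\mid z)>0$ for all $z$, then some Borel set $C\subset D$ satisfies $M(C\mid z)>0$ for all $z$.*

*Proof.* Let $\Psi$ be the property of having positive inner measure under every $M(\cdot\mid z)$. If $D'\subset Y\times X$ is coanalytic, then $\{(y,z):M(D'_y\mid z)=0\}$ is analytic by (F3). Its projection on $Y$ is analytic, and is the set of $y$ for which $D'_y$ fails $\Psi$. Apply (F4). ∎

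**Lemma A.2.** *Assume* (3.1). *For every $\gamma$-null set $N_0\subset K$ there is an $(\eta,P)$-flow with $m_t(N_0)=0$ for all $t$.*

*Proof.* Let $Z_t$ be the set of sequences $z=(m_0,\dots,m_{t-1})$ of subprobability measures that satisfy the relations of Definition 2.1 and vanish on $N_0$. It is a Borel space, since $m\mapsto\hat m$, $m\mapsto mP$ and $m\mapsto m(N_0)$ are Borel maps. The space $Z_0$ consists of the empty sequence. Put $M(\cdot\mid z)=m_{t-1}P$ if $t\ge1$, and $M(\cdot\mid z)=\eta$ if $t=0$. Let $p_t\colon Z_{t+1}\to Z_t$ delete the last term.

Say that $z$ *avoids* $N$ if all its terms vanish on $N$. Call a Borel set $L\subset Z_t$ *large* if every $\gamma$-null set is avoided by some element of $L$. The set $Z_0$ is large. If a countable union of Borel sets is large, then so is one of them, because a countable union of null sets is null.

*Step 1: if $L\subset Z_t$ is large, then $p_t^{-1}(L)$ is large.* Let $N\supset N_0$ be $\gamma$-null, and let $L_N$ be the Borel set of elements of $L$ that avoid $N$. Let $D$ be the complement of the projection of $K\setminus N$ on $X$. This set is coanalytic.

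Suppose that $M(D\mid z)>0$ for every $z\in L_N$. Lemma A.1 gives a Borel set $C\subset D$ with the same property. Since $K(C)\subset N$, we have $\hat\gamma(C)=0$. By (3.1), $\eta(C)=0$ and the set $N'=\{P(C\mid\cdot)>0\}$ is $\gamma$-null. Some $z\in L$ avoids $N\cup N'$. Then $z\in L_N$ and $M(C\mid z)=0$, a contradiction.

Hence $M(D\mid z)=0$ for some $z\in L_N$. Let $\varphi$ be a selector of $K\setminus N$ on $X\setminus D$, as in (F2). Let $m_t$ be the image of $M(\cdot\mid z)$ under $x\mapsto(x,\varphi(x))$. Then $(z,m_t)$ belongs to $p_t^{-1}(L)$ and avoids $N$.

*Step 2: passage to an infinite sequence.* Using (F1) successively, give each $Z_t$ a complete separable metric $d_t$, generating its Borel sets, such that the maps $p_t$ are continuous. Adding $d_t(p_t\,\cdot,p_t\,\cdot)$ to $d_{t+1}$ at each stage, we may assume that these maps are 1-Lipschitz.

By Step 1 and separability, we can choose large sets $L_t\subset Z_t$ of diameter at most $2^{-t}$ with $p_t(L_{t+1})\subset L_t$. Pick $z_t\in L_t$. For $t'\ge t$, the projection of $z_{t'}$ on $Z_t$ lies in $L_t$. Therefore, for each fixed $s$, the projections of the $z_t$ on $Z_s$ form a Cauchy sequence. Their limits are consistent under the maps $p_s$, and so define the required flow. ∎

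**Lemma A.3.** *Let $Y$ and $Z$ be Borel spaces, let $M$ be a substochastic kernel on $Y$ given $Z$, and let $\lambda$ be a finite measure on $Y$. Suppose that, for every $\lambda$-null set $N$, there is $z$ with $M(N\mid z)=0$. Then $pM\ll\lambda$ for some probability measure $p$ on $Z$.*

*Proof.* If $\lambda=0$, apply the hypothesis to $N=Y$. Assume that $\lambda\ne0$. For a Borel set $L\subset Z$ and a $\lambda$-null set $N$, put $L_N=\{z\in L:M(N\mid z)=0\}$. In this proof, call $L$ *large* if every $L_N$ is nonempty. By hypothesis, $Z$ is large. For large $L$ and bounded $f$, define
$$\Phi_L(f)=\sup_N\,\inf_{z\in L_N}Mf(z),$$
where $Mf(z)=\int f(y)M(\mathrm dy\mid z)$ and $N$ ranges over the $\lambda$-null sets. The infimum increases with $N$. Taking a countable union, we see that the supremum is attained at some null set, and then at every larger one.

*Step 1: dual representation.* It follows that $\Phi_L$ is well defined on $L^\infty(\lambda)$, positively homogeneous and superadditive, with $|\Phi_L(f)|\le\|f\|_\infty$.

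Let $(f_k)$ be uniformly bounded and converge almost everywhere to $f$. Choose a null set $N$ that attains every $\Phi_L(f_k)$ and outside which the convergence holds. For $z\in L_N$,
$$Mf(z)=\lim_kMf_k(z)\ge\limsup_k\Phi_L(f_k).$$
Thus $\Phi_L(f)\ge\limsup_k\Phi_L(f_k)$.

Consequently, the intersection of the convex set $\{\Phi_L\ge r\}$ with a closed ball of $L^\infty(\lambda)$ is closed in $L^1(\lambda)$. It is then weakly closed in $L^1(\lambda)$, and hence weak\* closed in $L^\infty(\lambda)$. By the Krein–Šmulian theorem, $\Phi_L$ is weak\* upper semicontinuous. The Hahn–Banach theorem now gives
$$\Phi_L(f)=\inf_{h\in\mathcal H_L}\lambda(hf), \tag{A.1}$$
where $\mathcal H_L$ is the nonempty set of all $h\in L^1(\lambda)$ such that $\lambda(hf)\ge\Phi_L(f)$ for every $f$. Applying this inequality to $f$ and $-f$, we obtain
$$\inf_LMf\le\lambda(hf)\le\sup_LMf\qquad\text{for }h\in\mathcal H_L. \tag{A.2}$$

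*Step 2: partitions.* Let $(L^i)$ be a countable Borel partition of a large set $L$. Then
$$\Phi_L(f)=\inf\{\Phi_{L^i}(f):L^i\text{ is large}\}. \tag{A.3}$$
To see this, choose one null set $N$ that attains all the suprema involved and makes $L^i_N$ empty whenever $L^i$ is not large.

It follows that $\mathcal H_L$ lies in the $L^1$-closed convex hull of the sets $\mathcal H_{L^i}$ with $L^i$ large. Otherwise, separation together with (A.1) and (A.3) would give $h\in\mathcal H_L$ and $f$ with $\lambda(hf)<\Phi_L(f)$.

*Step 3: construction of $p$.* Let $\mathcal A$ be a countable algebra generating the Borel sets of $Y$. By (F1), give $Z$ a complete separable metric for which $M(C\mid\cdot)$ is continuous for every $C\in\mathcal A$.

We construct random pairs $(L_n,h_n)$, each taking finitely many values, with $L_n$ large and $h_n\in\mathcal H_{L_n}$. Start from $L_0=Z$ and any $h_0\in\mathcal H_Z$. Given $(L_n,h_n)$, partition $L_n$ into countably many Borel sets of diameter at most $2^{-n}$. By Step 2, $h_n$ is within $2^{-n}$ in $L^1(\lambda)$ of a finite convex combination of functions, each belonging to $\mathcal H_{L'}$ for some large piece $L'$. Select $(L_{n+1},h_{n+1})$ among the corresponding pairs, using the weights of this combination as probabilities.

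Then $\|\mathrm Eh_{n+1}-\mathrm Eh_n\|_1\le2^{-n}$, so $\mathrm Eh_n$ converges in $L^1(\lambda)$ to some $h$. The closures of the sets $L_n$ shrink to a random point $\zeta$. Let $p$ be its law. For $C\in\mathcal A$, (A.2) and continuity show that $\lambda(h_n\mathbf 1_C)$ converges boundedly to $M(C\mid\zeta)$. Taking expectations gives $\lambda(h\mathbf 1_C)=pM(C)$. Since $\mathcal A$ is a generating algebra, $pM=h\lambda$. ∎

*Proof of Proposition 3.2.* Let $Z$ be the Borel space of all $(\eta,P)$-flows $z=(m_t)$. Define a kernel on $K$ given $Z$ by $M(\cdot\mid z)=\sum_t2^{-t-1}m_t^G$. Let $\lambda$ be a finite measure equivalent to $\gamma^G$. If $\lambda(N)=0$, then $N\cap G$ is $\gamma$-null, and Lemma A.2 provides $z$ with $M(N\mid z)=0$.

Let $p$ be given by Lemma A.3. The relations defining a flow are preserved by averaging, so the measures $\int m_t\,p(\mathrm dz)$ form an $(\eta,P)$-flow. Their restrictions to $G$ are absolutely continuous with respect to $\lambda$. ∎

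### A.4. Proof of Theorem 3.1

Take $B$, $G$ and $\kappa$ from Proposition 3.1, and put $W=X\setminus B$. Split $W$ into a set $W_0$ on which $\hat\kappa$ is σ-finite and a set $W_\infty$ on which it is purely infinite. Write
$$\kappa_B=\kappa^{K(B)}=\mu^{K(B)},\qquad \kappa_\infty=\kappa^{K(W_\infty)}.$$
We construct an s-finite supersolution that is dominated by $\mu$ on $G$.

*Step 1: a flow in $B$.* We have $\hat\kappa_B\ge\nu^B+\kappa_BQ_B$. Lemma 3.1 gives a $(\nu^B,Q_B)$-flow $(b_t)$ whose sum $\beta$ is at most $\kappa_B$. Moreover, $b_tQ(W)\le b_t(K)-b_{t+1}(K)$. Summing over $t$, we obtain
$$\beta\le\kappa_B,\qquad \hat\beta=\nu^B+\beta Q_B,\qquad \beta Q(W)\le1. \tag{A.4}$$

*Step 2: a flow in $W$.* Let $\gamma$ be the restriction of $\mu$ to $K(W)\setminus(G\cap K(W_0))$, so that $\gamma^G=\kappa_\infty$. Let $\eta$ be a subprobability measure equivalent to $(\nu+\kappa Q)^W$.

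Suppose that $C\subset W$ and $\hat\gamma(C)=0$. On $C$, the measure $\hat\mu$ then coincides with $\hat\kappa^{W_0}$, so $C$ is tame. Proposition 3.1(b) gives $\hat\kappa(C)=0$, and hence $\hat\mu(C)=0$. As $\mu$ is a supersolution, $\nu(C)=\mu Q(C)=0$. This proves that $\eta+\gamma Q_W\ll\hat\gamma$.

By Proposition 3.2, there is an $(\eta,Q_W)$-flow whose sum $m$ satisfies
$$\hat m=\eta+mQ_W,\qquad m^G\ll\kappa_\infty. \tag{A.5}$$
In particular, $m$ is carried by $K(W)$.

*Step 3: an s-finite supersolution.* Define the s-finite measure
$$\theta=\tfrac12(\beta+\kappa_B+\kappa_\infty)+\infty\cdot m^{K\setminus G}.$$
Let $C\subset B$. Since $Q(B\mid\cdot)=0$ outside $G$, (A.4) gives
$$\hat\theta(C)=\tfrac12\big(\hat\beta(C)+\hat\mu(C)\big)\ge\nu(C)+\tfrac12\big(\beta Q(C)+\mu Q(C)\big)\ge\nu(C)+\theta Q(C).$$

On $W$, the measure $\hat\theta$ is purely infinite. It is therefore enough to consider $C\subset W$ with $\hat\theta(C)=0$. Both $\kappa_\infty$ and $m^{K\setminus G}$ vanish on $K(C)$. By (A.5), $\hat m(C)=0$, and so $\eta(C)=mQ(C)=0$. The choice of $\eta$ gives $\nu(C)=\kappa Q(C)=0$, whence $\nu(C)+\theta Q(C)=0$. Thus $\theta$ is a supersolution.

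By Lemmas 3.1 and 2.1, there is a randomized Markov policy $\pi$ with $\mu^\pi\le\theta$. In particular,
$$\mu^\pi\le\tfrac12(\beta+\mu)\le\mu\quad\text{on }G. \tag{A.6}$$
Since $H\subset G$, this proves (a).

*Step 4: the invariant measure.* Suppose now that $\mu$ is admissible. On $G$, let $g$ and $g^\pi$ be densities of $\mu$ and $\mu^\pi$ with respect to a finite measure equivalent to $\kappa$. Define $\rho$ on $G$ by the density equal to $g-g^\pi$ where $g<\infty$, and to $\infty$ elsewhere. Outside $G$, put $\rho=\mu$. By (A.6),
$$\mu=\mu^\pi+\rho\ \text{ on }G,\qquad \rho\le\mu\le2\rho+\beta\ \text{ on }K. \tag{A.7}$$
It remains to check that $\hat\rho(C)=\rho Q(C)$. It suffices to treat three cases.

- Let $C\subset B$. Since $B$ is tame, we may assume that $\hat\mu(C)<\infty$. The sets $K(C)$ and $\{Q(C\mid\cdot)>0\}$ lie in $G$. We can therefore subtract (2.1) for $\mu^\pi$ from (2.1) for $\mu$, all terms being finite.
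- Let $C\subset W$ be tame. By Proposition 3.1(b), $\nu(C)=0$ and $G$ contributes nothing to $\hat\mu(C)$ or $\mu Q(C)$. Hence $\hat\rho(C)=\hat\mu(C)=\mu Q(C)=\rho Q(C)$.
- Let $C\subset W$ not be tame. Then $\hat\mu(C)=\infty$, and (2.1) gives $\mu Q(C)=\infty$. By (A.4), $\hat\beta(C)=0$ and $\beta Q(C)\le1$. The last inequality in (A.7) yields $\hat\rho(C)=\rho Q(C)=\infty$.

This proves (b), for any policy with $\mu^\pi\le\theta$.

*Step 5: finite action sets.* If $\mu$ is σ-finite on $H$, the construction in Section A.2 makes $\kappa$ σ-finite. If $A$ is also finite, then $\hat\kappa$ is σ-finite, and we may take $W_\infty=\varnothing$.

On $K(B)$, the measure $\theta$ has a σ-finite marginal. On $K(W)$, it is $\infty$ times a finite measure. Disintegrating these two parts gives a stationary policy $\sigma$ with $\theta(\mathrm dx,\mathrm da)=\hat\theta(\mathrm dx)\sigma(\mathrm da\mid x)$. Put $S_t=\sum_{s<t}m_s^\sigma$, so that $S_0=0$. If $S_t\le\theta$, then $\hat S_{t+1}=\nu+S_tQ\le\hat\theta$, and hence $S_{t+1}\le\theta$. Thus $\mu^\sigma\le\theta$, which proves (c). ∎

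### A.5. Proof of Corollary 3.1

By Lemma 2.1, each set $\{v<1/k\}$ is the projection of a Borel set of pairs consisting of a state and a flow. It is therefore analytic. Let $C\subset\{v>0\}$ be Borel. The analytic sets $C\cap\{v<1/k\}$ have empty intersection. By Novikov's separation theorem [13, Theorem 28.5], they have Borel supersets with empty intersection. Hence $C=\bigcup_kC_k$, with $C_k$ Borel and $v\ge1/k$ on $C_k$.

Suppose that some $C_k$ is not tame. Add a new initial state whose actions are the points $y\in C_k$, where action $y$ leads to state $y$ at no cost. For $\varepsilon>0$, extend $\varepsilon\mu$ by giving a set of new actions mass $0$ if it is tame and mass $\infty$ otherwise. The new state has infinite mass. The additional inflow is nonzero only on sets where $\hat\mu$ is infinite. So the extension is a supersolution of the enlarged Borel model.

Theorem 3.1(a), with $H=\{c>0\}$, gives a Markov policy of cost at most $\varepsilon\mu(c)$. But every policy in the enlarged model costs at least $1/k$. This is a contradiction for small $\varepsilon$, so every $C_k$ is tame. ∎
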